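# A short proof of the weak limit theorem for hybrid Dirichlet priors

Claude

*Autonomous unpublished manuscript*

**Summary.** Hybrid Dirichlet priors select discrete distributions on $\mathbb R^m$ whose atoms are recombinations of $k$ random species. Petrone, Guindani and Gelfand (2009) described their limits as $k\to\infty$ when the mass parameter has a finite positive limit. We give a short proof, which applies stick breaking to the labels and then compares finitely many atoms. When the labelling measures converge to a probability measure, we obtain their hybrid Dirichlet process limit exactly as stated. Their Dirichlet process limit is false under the printed hypothesis, and we prove it in every case in which it is true. Given that the probabilities of the label configurations converge, it holds if and only if the largest marginal label probability tends to 0 at each non-degenerate co-ordinate. This condition is met by all labelling measures with uniform marginals.

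*Keywords*: Bayesian non-parametrics; Dirichlet process; Finite mixture models; Labelling measures; Stick breaking; Weak convergence

## 1. Introduction

In a mixture model for functional data, each curve is usually assigned as a whole to one of $k$ canonical curves, or species. The hybrid Dirichlet priors of Petrone *et al.* (2009) let the species change from one co-ordinate to another, under the control of a hidden vector of labels; see also Nguyen and Gelfand (2011). Since $k$ is seldom known, it matters what such a prior becomes when $k$ is large. Theorem 2 of Petrone *et al.* (2009) gives two answers. If the mass of every label vector vanishes, the limit is stated to be a Dirichlet process (DP). If the labelling measures converge to a probability measure, the limit is a hybrid DP.

Without recombination, convergence of finite Dirichlet priors to the DP is well understood (Kingman, 1975; Ishwaran and Zarepour, 2002; Muliere and Secchi, 2003). Recombination makes the atoms dependent. The treatment of Petrone *et al.* (2009), outlined in their Section 3.3 and carried out in an on-line appendix, first develops a representation by mixtures of DPs and a limit result for such mixtures. It then treats $m=1$, using ranked weights and the Poisson–Dirichlet distribution, before reaching general $m$. We know of no other proof for general $m$.

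In this paper we use none of these intermediate results. We write the prior as a series whose weights do not depend on the labelling measure, so that it is enough to follow the first $n$ atoms for fixed $n$. In the first case, their label vectors are unlikely to have a label in common, and so the atoms are nearly independent. In the second case, the law of their labels converges. One argument serves for all $m$.

The tools are classical. Proving limit theorems for the DP through its series representation goes back to Sethuraman and Tiwari (1982). Continuity of a discrete measure in its weights and atoms has been used for other stick breaking priors by Gil-Leyva *et al.* (2020) and Gil-Leyva and Mena (2023). Our estimate for shared labels is the birthday bound (see Freedman (1977)). Stick breaking with a discrete base measure also appears in lemma 1 of the appendix of Petrone *et al.* (2009), where it leads to the mixture representation. Our contribution is to take the limit directly in the series of labels, and to find the exact condition for the DP limit. That condition is needed, because the first part of the theorem is false as printed.

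Section 2 recalls the priors and derives the series. Section 3 gives a counterexample and the limit theorem. Section 4 treats copula labelling measures and the law of a finite sample, and Section 5 concludes. Complete proofs are in Appendix A.

## 2. Hybrid Dirichlet priors

### 2.1. Species, labels and configurations

Let $\mathbb N=\{1,2,\ldots\}$ and let $G_0$ be a non-atomic probability measure on $\mathbb R^m$, with marginals $G_{0,1},\ldots,G_{0,m}$. The *species* $\theta_j^*=(\theta^*_{j,1},\ldots,\theta^*_{j,m})$, $j\in\mathbb N$, are independent and identically distributed (IID) according to $G_0$. A label vector $\gamma=(\gamma(1),\ldots,\gamma(m))\in\mathbb N^m$ selects the hybrid
$$\theta^*(\gamma)=(\theta^*_{\gamma(1),1},\ldots,\theta^*_{\gamma(m),m}).$$
Given $\alpha>0$ and a probability measure $q$ on $\mathbb N^m$, we write $G\sim\mathrm{hDP}(\alpha q,G_0)$ if
$$G=\sum_{\gamma\in\mathbb N^m}p(\gamma)\,\delta_{\theta^*(\gamma)},\qquad p\sim\mathrm{DP}(\alpha q),\tag{1}$$
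with $p$ independent of the species. If $q$ is concentrated on $\{1,\ldots,k\}^m$, then $p$ is a Dirichlet vector with parameters $\alpha q(\gamma)$, and the prior is denoted by $\mathrm{hDP}_k(\alpha q,G_0)$.

The *configuration* $C(\gamma)$ is the partition of $\{1,\ldots,m\}$ that places $l$ and $l'$ in one block when $\gamma(l)=\gamma(l')$. For fixed $\gamma$, the law of $\theta^*(\gamma)$ depends only on $C=C(\gamma)$. It is the product, over the blocks of $C$, of the corresponding marginals of $G_0$, and we denote it by $G_{0,C}$. For a labelling measure $q_k$, we write $q_k(C)$ for the probability of configuration $C$ and $q_{k,l}$ for the $l$th marginal.

### 2.2. Stick breaking on the labels

Let $U_1,U_2,\ldots$ be IID uniform on $(0,1)$ and, for $a>0$, put
$$w_i(a)=(U_1\cdots U_{i-1})^{1/a}\,(1-U_i^{1/a}),\qquad i\geqslant1.$$
These are the stick breaking weights with $\mathrm{beta}(1,a)$ breaks. Almost surely, they sum to 1 for all $a$, and each is continuous in $a$. We use a single result about the DP (Sethuraman, 1994): for any probability measure $H$, discrete or not, if $Z_1,Z_2,\ldots$ are IID from $H$ and independent of the $U_i$, then $\sum_iw_i(a)\delta_{Z_i}\sim\mathrm{DP}(aH)$.

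Apply this to $p$ in equation (1). If $\gamma_1,\gamma_2,\ldots$ are IID from $q$, and the labels, the $U_i$ and the species are independent, then
$$\sum_{i=1}^\infty w_i(\alpha)\,\delta_{\theta^*(\gamma_i)}\sim\mathrm{hDP}(\alpha q,G_0).\tag{2}$$
Thus finite hybrid priors, hybrid DPs and DPs with a given mass parameter all have the same weights. They differ only in the joint law of the atoms.

## 3. Weak limits of hybrid Dirichlet priors

Convergence in distribution of random probability measures refers throughout to the topology of weak convergence on the probability measures on $\mathbb R^m$.

### 3.1. The hypothesis for a Dirichlet process limit

Part (a) of theorem 2 in Petrone *et al.* (2009) assumes that $q_k(\gamma)\to0$ for every $\gamma$. It asserts convergence to $\mathrm{DP}(\alpha G_q)$, where
$$G_q=\sum_Cq(C)\,G_{0,C},\qquad q(C)=\lim_{k\to\infty}q_k(C).\tag{3}$$
The existence of these limits is implicit in the statement.

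The hypothesis is too weak, even if the convergence to 0 is uniform. Take $m=2$, $\alpha_k=\alpha$, $G_0$ standard bivariate Gaussian and
$$q_k(k,j)=1/k,\qquad j=1,\ldots,k.$$
Then $\max_\gamma q_k(\gamma)\to0$, the limits (3) exist and $G_q=G_0$. However, the first marginal of $G_k\sim\mathrm{hDP}_k(\alpha q_k,G_0)$ is the point mass at $\theta^*_{k,1}$. Point masses form a closed set, so any limit in distribution has a point mass as its first marginal. The first marginal of a $\mathrm{DP}(\alpha G_0)$ almost surely has infinitely many atoms, so it cannot be the limit.

What must vanish is the probability of an individual *label*. Let $L$ be the set of co-ordinates $l$ for which $G_{0,l}$ is not a point mass; it is non-empty, and in applications it contains every co-ordinate. Define
$$\varepsilon_k=\max_{l\in L}\,\max_{j}\,q_{k,l}(j).$$

### 3.2. The limit theorem

**Theorem 1.** Let $G_k\sim\mathrm{hDP}_k(\alpha_kq_k,G_0)$, $k\geqslant1$, with $\alpha_k\to\alpha\in(0,\infty)$.

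(a) Suppose that the limits (3) exist. Then $G_k$ converges in distribution to $G\sim\mathrm{DP}(\alpha G_q)$ if and only if $\varepsilon_k\to0$.

(b) Suppose that $q_k(\gamma)\to q(\gamma)$ for every $\gamma\in\mathbb N^m$, where $q$ is a probability measure. Then $G_k$ converges in distribution to $G\sim\mathrm{hDP}(\alpha q,G_0)$.

Both convergence statements are proved in Section A.1. The necessity of $\varepsilon_k\to0$ is a separate second-moment calculation, given in Section A.2.

Part (b) is the original statement. Since part (a) is an equivalence, it covers every sequence for which the original conclusion is correct. It also shows that the zero masses in the counterexample are immaterial: averaging that $q_k$ with the uniform measure on $\{1,\ldots,k\}^2$ gives $\varepsilon_k\geqslant\frac12$, and the conclusion again fails.

For $m=1$ we recover theorem 1 of Petrone *et al.* (2009), with the hypothesis of its part (a) read as $\max_jq_k(j)\to0$. Those authors use this very condition when they discuss priors without recombination.

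## 4. Applications

### 4.1. Copula labelling measures

Let $V=(V_1,\ldots,V_m)$ have uniform marginals on $(0,1)$, and let $q_k$ be the law of $(\lceil kV_1\rceil,\ldots,\lceil kV_m\rceil)$. This is the construction in Section 4.1 of Petrone *et al.* (2009). Here $\varepsilon_k=1/k$.

Equal co-ordinates of $V$ always receive equal labels, and unequal co-ordinates receive different labels once $k$ is sufficiently large. By bounded convergence, the limits (3) exist, and $q(C)$ is the probability that the ties in $V$ form the partition $C$. Hence theorem 1, part (a), applies to every fixed copula.

If $V_1=\cdots=V_m$, then $G_q=G_0$, which is the familiar limit of the symmetric finite Dirichlet prior. If $V$ has a density, as for a non-singular Gaussian copula, then $G_q=G_{0,1}\otimes\cdots\otimes G_{0,m}$.

### 4.2. The law of a finite sample

The proof also gives an error bound. Write $\|P-P'\|=\sup_A|P(A)-P'(A)|$.

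**Corollary 1.** Suppose that $\alpha_k=\alpha$ and that the limits (3) exist. Let $P_{k,n}$ and $P_n$ be the marginal laws of a sample of size $n$ from $G_k\sim\mathrm{hDP}_k(\alpha q_k,G_0)$ and from $G\sim\mathrm{DP}(\alpha G_q)$ respectively. Then
$$\|P_{k,n}-P_n\|\leqslant\binom n2m^2\varepsilon_k+\frac n2\sum_C|q_k(C)-q(C)|.$$

The same bound holds for data generated from the sample through a common mixture kernel, since this cannot increase the distance. Total variation bounds for the symmetric finite Dirichlet prior were obtained by Nguyen *et al.* (2020).

## 5. Final remarks

The two limits in theorem 1 correspond to two behaviours of independent label vectors. In part (b) the labels stay in place, and different atoms can continue to share co-ordinates. In part (a) ties within a label vector may persist, and they determine $G_q$, but ties between label vectors disappear at the non-degenerate co-ordinates. Labelling measures with uniform marginals are always of the second kind. If local sharing between atoms is to survive as $k$ grows, some labels must therefore retain a non-vanishing probability.

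## Appendix A: Proofs

Besides the continuous mapping theorem, we use three textbook facts (see Billingsley (1999)).

(i) If probability mass functions on a countable set converge pointwise to a probability mass function, they converge in $\ell^1$ (Scheffé's lemma).

(ii) Random sequences in $(\mathbb R^m)^{\mathbb N}$ converge in distribution if all their finite dimensional distributions converge weakly.

(iii) On separable metric spaces, $P_k\to P$ and $P_k'\to P'$ weakly imply $P_k\otimes P_k'\to P\otimes P'$ weakly.

### A.1. Proof of convergence in theorem 1

By Section 2.2 we may take
$$G_k=\sum_iw_i(\alpha_k)\,\delta_{X_{k,i}},\qquad G=\sum_iw_i(\alpha)\,\delta_{X_i},\tag{4}$$
with atoms independent of the weights. Here $X_{k,i}=\theta^*(\gamma_{k,i})$, with $\gamma_{k,1},\gamma_{k,2},\ldots$ IID from $q_k$. In part (a) the $X_i$ are IID from $G_q$. In part (b), $X_i=\theta^*(\gamma_i)$ with the $\gamma_i$ IID from $q$.

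*Reduction to $n$ atoms.* The map $(w,x)\mapsto\sum_iw_i\delta_{x_i}$, where $w$ is a probability sequence and $x\in(\mathbb R^m)^{\mathbb N}$, is continuous for co-ordinatewise convergence. Indeed, if $f$ is continuous with $|f|\leqslant1$ and $(w',x')\to(w,x)$, then
$$\Big|\sum_iw_i'f(x_i')-\sum_iw_if(x_i)\Big|\leqslant\sum_i|w_i'-w_i|+\sum_iw_i\,|f(x_i')-f(x_i)|\to0,$$
by fact (i) and dominated convergence. Also $w(\alpha_k)\to w(\alpha)$ almost surely. By facts (ii) and (iii) and continuous mapping, it is enough to show that, for each $n$ and each Borel set $A\subset(\mathbb R^m)^n$,
$$\pi_k:=\Pr\{(X_{k,1},\ldots,X_{k,n})\in A\}\longrightarrow\Pr\{(X_1,\ldots,X_n)\in A\}.$$
For fixed label vectors $g=(g_1,\ldots,g_n)$, put $h(g)=\Pr\{(\theta^*(g_1),\ldots,\theta^*(g_n))\in A\}$. This function does not depend on $k$, and
$$\pi_k=\sum_gh(g)\,q_k(g_1)\cdots q_k(g_n).\tag{5}$$

*Part (b).* By fact (i), $q_k^{\otimes n}\to q^{\otimes n}$ in $\ell^1$. Since $0\leqslant h\leqslant1$, the sum (5) converges to the same sum with $q$ in place of $q_k$, as required.

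*Part (a).* Say that $g$ has a *collision* if $g_i(l)=g_{i'}(l')$ for some $i<i'$ and $l,l'\in L$. Under $q_k^{\otimes n}$, each such equality has probability $\sum_jq_{k,l}(j)\,q_{k,l'}(j)\leqslant\varepsilon_k$. A collision therefore has probability at most $\binom n2m^2\varepsilon_k$.

If $g$ has no collision, the hybrids $\theta^*(g_1),\ldots,\theta^*(g_n)$ take their co-ordinates in $L$ from disjoint sets of species, and their other co-ordinates are almost surely constant. They are thus independent, and
$$h(g)=(G_{0,C(g_1)}\otimes\cdots\otimes G_{0,C(g_n)})(A).$$
Both sides lie in $[0,1]$ for every $g$. Averaged over $q_k^{\otimes n}$, the left-hand side gives $\pi_k$ and the right-hand side gives $\bar G_k^{\otimes n}(A)$, where $\bar G_k=\sum_Cq_k(C)\,G_{0,C}$. Hence
$$|\pi_k-\bar G_k^{\otimes n}(A)|\leqslant\binom n2m^2\varepsilon_k.\tag{6}$$
There are finitely many configurations, so $\bar G_k^{\otimes n}(A)\to G_q^{\otimes n}(A)$. If $\varepsilon_k\to0$, it follows that $\pi_k\to G_q^{\otimes n}(A)$, as required. $\square$

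### A.2. Proof of necessity in theorem 1, part (a)

Suppose that $G_k$ converges in distribution to $G\sim\mathrm{DP}(\alpha G_q)$, and fix $l\in L$. Let $f(x)=b+c\arctan(x_l)$, with $b$ and $c$ chosen so that $f$ has mean 0 and variance 1 under $G_0$. This is possible because $G_{0,l}$ is not a point mass. Put $s_k=\sum_jq_{k,l}(j)^2$.

Conditioning on the labels gives $E\{f(X_{k,i})^2\}=1$ and $E\{f(X_{k,i})f(X_{k,i'})\}=s_k$ for $i\neq i'$. Moreover,
$$E\sum_iw_i(a)^2=\frac2{(a+1)(a+2)}\sum_{i\geqslant1}\Big(\frac a{a+2}\Big)^{i-1}=\frac1{1+a}.$$
The $X_i$ are independent, and the $l$th marginal of $G_q$ is $G_{0,l}$. Expanding the squares in the series (4) therefore yields
$$E\Big(\int f\,\mathrm dG_k\Big)^2=\frac{1+\alpha_ks_k}{1+\alpha_k},\qquad E\Big(\int f\,\mathrm dG\Big)^2=\frac1{1+\alpha}.$$
The functional $\mu\mapsto(\int f\,\mathrm d\mu)^2$ is bounded and continuous, so the first expression converges to the second. Since $\alpha_k\to\alpha>0$, we obtain $s_k\to0$. Finally, $\max_jq_{k,l}(j)\leqslant s_k^{1/2}$ and $L$ is finite, so $\varepsilon_k\to0$. $\square$

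### A.3. Proof of corollary 1

Given the weights, draw indices $I_1,\ldots,I_n$ IID with probabilities $w_i(\alpha)$, independently of the atoms. By equation (4), the two samples can be realized as $(X_{k,I_r})_{r\leqslant n}$ and $(X_{I_r})_{r\leqslant n}$.

Given the indices, they are the same function of $d\leqslant n$ distinct terms of the sequences $(X_{k,i})_i$ and $(X_i)_i$ respectively. Both sequences are exchangeable, so inequality (6) bounds the distance between the conditional laws by
$$\binom d2m^2\varepsilon_k+\|\bar G_k^{\otimes d}-G_q^{\otimes d}\|.$$
The last term is at most $d\,\|\bar G_k-G_q\|\leqslant(d/2)\sum_C|q_k(C)-q(C)|$. Averaging over the indices completes the proof. $\square$

## References

Billingsley, P. (1999) *Convergence of Probability Measures*, 2nd edn. New York: Wiley.

Freedman, D. (1977) A remark on the difference between sampling with and without replacement. *J. Am. Statist. Ass.*, **72**, 681.

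Gil-Leyva, M. F. and Mena, R. H. (2023) Stick-breaking processes with exchangeable length variables. *J. Am. Statist. Ass.*, **118**, 537–550.

Gil-Leyva, M. F., Mena, R. H. and Nicoleris, T. (2020) Beta-Binomial stick-breaking non-parametric prior. *Electron. J. Statist.*, **14**, 1479–1507.

Ishwaran, H. and Zarepour, M. (2002) Dirichlet prior sieves in finite normal mixtures. *Statist. Sin.*, **12**, 941–963.

Kingman, J. F. C. (1975) Random discrete distributions (with discussion). *J. R. Statist. Soc.* B, **37**, 1–22.

Muliere, P. and Secchi, P. (2003) Weak convergence of a Dirichlet-multinomial process. *Georgian Math. J.*, **10**, 319–324.

Nguyen, T. D., Huggins, J., Masoero, L., Mackey, L. and Broderick, T. (2020) Independent finite approximations for Bayesian nonparametric inference. *Preprint* arXiv:2009.10780.

Nguyen, X. and Gelfand, A. E. (2011) The Dirichlet labeling process for clustering functional data. *Statist. Sin.*, **21**, 1249–1289.

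Petrone, S., Guindani, M. and Gelfand, A. E. (2009) Hybrid Dirichlet mixture models for functional data. *J. R. Statist. Soc.* B, **71**, 755–782.

Sethuraman, J. (1994) A constructive definition of Dirichlet priors. *Statist. Sin.*, **4**, 639–650.

Sethuraman, J. and Tiwari, R. C. (1982) Convergence of Dirichlet measures and the interpretation of their parameter. In *Statistical Decision Theory and Related Topics III* (eds S. S. Gupta and J. O. Berger), vol. 2, pp. 305–315. New York: Academic Press.
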